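# A Short Proof of the Variance Reduction Theorem for Robust Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced preference optimization (VRPO) adds a control variate to the loss used in reinforcement learning from human feedback. The main theorem of Ye, Zhou, Zhu, Quinzan and Shi (2025) bounds the bias of the resulting estimator and expands its variance reduction. We derive these guarantees from one covariance identity and one linearization lemma, using Hoeffding's inequality and moments of order two and four. The printed theorem is false as it stands: its rates need a smoothness condition, its constants depend on a variance normalization, and its lower bound concerns a trace rather than a minimum eigenvalue. We give counterexamples on all three points and prove the corrected theorem with the original rates, for nonconvex losses and misspecified models.

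## 1. Introduction

Large language models are commonly aligned with human judgment by fitting a reward to pairwise comparisons. This procedure is known as reinforcement learning from human feedback (RLHF; Christiano et al., 2017). The fit usually relies on the Bradley–Terry (BT) model (Bradley and Terry, 1952), which human preferences need not follow. When the model is wrong, the random choice of responses shown to the annotator adds variance to the fitted parameter.

VRPO (Ye et al., 2025) removes this variance with the help of an auxiliary preference model and the known law of the responses. Its main guarantee is Theorem 6.2 of that paper. It asserts that both the usual estimator and the VRPO estimator have bias of order $n^{-1}$. It also asserts that their covariances differ by a positive semi-definite matrix, up to a residual of order $n^{-3/2}$ and a term quadratic in the error of the auxiliary model.

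The original argument expands the empirical score at the estimator, invokes the law of large numbers and the central limit theorem, and decomposes the two score variances separately. It takes the estimator's rate of convergence for granted. It also passes from statements in probability and in distribution to statements about moments, which they do not imply. The usual way to close such gaps is to bound the estimator's moments first, then control the empirical Hessian, and then expand again.

We instead move the error terms from the estimator to its linear approximation $U$. Since $U$ is a sample mean, their moments can be computed directly. No preliminary rate, empirical Hessian, matrix inequality, chaining argument or central limit theorem is needed.

**Our contribution:**

1. We give a short, complete proof of the bias and variance guarantees (Theorem 4.1). One lemma covers both estimators.
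2. We replace the two approximate variance decompositions by one exact identity. It gives the sign of the model specification error and its quadratic order.
3. We show that the printed statement cannot be proved literally, and that each of our three corrections answers a counterexample (Table 1).

| Printed claim | What is proved here | Why a change is needed |
|---|---|---|
| Bias $O(n^{-1})$, residual $O(n^{-3/2})$ | These rates under a condition (A5) on the population risk; $o(n^{-1/2})$ and $o(n^{-1})$ without it | Example 2, $q=3/2$ |
| Dependence on $d$ and $\lambda_{\min}$ | The printed dependence when the asymptotic variances have trace $O(d)$; explicit bounds in general | Example 2, $q=2$ |
| Quadratic specification error | As printed | No change |
| Lower bound on a minimum eigenvalue | The bound for the trace, with a factor $1/n$ restored | Example 1 |

*Table 1. Theorem 6.2 of Ye et al. (2025) and its corrected form.*

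Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results and Section 5 concludes. The proofs and counterexamples follow in the Supplementary Material.

## 2. Related Work

Three lines of work bear on the proof. We know of no other proof of the VRPO theorem itself.

**Semi-supervised learning.** The VRPO loss is an augmented loss, like those of prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023). The projection argument behind our covariance identity is classical (Robins, Rotnitzky and Zhao, 1994). Ji, Lei and Zrnic (2025, Theorem 1) give the analogous limiting covariance for convex prediction-powered objectives. A limit law, however, does not control the bias or variance at a finite sample size.

**Moments of M-estimators.** The closest rigorous analysis we know is that of Zhang, Duchi and Wainwright (2013). They obtain a bias of order $n^{-1}$ for convex losses with Lipschitz Hessians, using matrix moment inequalities. They also show that some smoothness is necessary; our Example 2 is a twice differentiable counterpart of their example. Rosenblatt and Nadler (2016) obtain finer expansions from higher derivatives. Convexity is a real restriction here, because the VRPO loss can be nonconvex even when the original loss is convex.

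Comparing a minimizer directly with its linear approximation, without first establishing a rate, is an idea we take from the convex theory of Hjort and Pollard (1993). Covering arguments for nonconvex risks are standard; see Mei, Bai and Montanari (2018).

**Algorithmic stability.** Identity (S.5) below is the "double centering" identity of Chen, Syrgkanis and Austern (2022, proof of Lemma 2), who trace it to work on cross-validation. Related moment bounds appear in Feldman and Vondrák (2018) and Bousquet, Klochkov and Zhivotovskiy (2020). Such arguments normally require a stable estimator, and stability is often derived from strong convexity, as in Louart (2026). We apply the identity to the sample mean $U$, whose stability is immediate. This is the source of the simplification; the individual tools are not new.

## 3. Preliminaries

**The data.** We observe $n$ independent copies $W_i$ of $W=(X,Y,Z)$. Here $X$ is a prompt, $Y=(Y^{(1)},Y^{(2)})$ is a pair of responses drawn from a known reference policy given $X$, and $Z\in\{0,1\}$ indicates that the second response is preferred. Let $p^*(X,Y)=\mathbb P(Z=1\mid X,Y)$. No model is assumed for $p^*$.

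As in the proof of Ye et al., the auxiliary model $p_\eta(X,Y)\in[0,1]$ is treated as fixed. It may vary with $n$. If it is trained on independent data, the results hold conditionally on those data.

**The estimators.** Given a loss $\ell(W;\theta)$, put

$$
\begin{aligned}
m_\eta(X,Y;\theta)&=p_\eta(X,Y)\,\ell(X,Y,1;\theta)+\{1-p_\eta(X,Y)\}\,\ell(X,Y,0;\theta),\\
\widetilde\ell(W;\theta)&=\ell(W;\theta)-m_\eta(X,Y;\theta)+\mathbb E\{m_\eta(X,Y;\theta)\mid X\}.
\end{aligned}
$$

Write $\mathbb E_n$ for the sample average. The baseline estimator $\widehat\theta$ and the VRPO estimator $\widetilde\theta$ are any measurable minimizers over $\Theta$ of $\mathbb E_n\ell$ and $\mathbb E_n\widetilde\ell$. The two losses have the same risk $F(\theta)=\mathbb E\,\ell(W;\theta)$.

**The conditions.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. The conditions of Ye et al. are as follows.

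- **(A1)** $\Theta\subset\mathbb R^d$ is compact, and the unique minimizer $\bar\theta$ of $F$ lies in its interior.
- **(A2)** $\ell(w;\cdot)$ is twice differentiable, with $\|\nabla\ell\|\le M$ and $\|\nabla^2\ell\|\le M$.
- **(A3)** $A=\nabla^2F(\bar\theta)$ is nonsingular. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$.
- **(A4)** Derivatives and expectations may be interchanged.

Uniqueness is implicit in their definition of $\bar\theta$. If $\Theta$ is not convex, we read (A2) as holding on its convex hull. We have reversed their sign for $A$, so that $0<\lambda_{\min}\le\lambda_{\max}\le M$.

These conditions give $\nabla F(\bar\theta+u)=Au+o(\|u\|)$. The original proof uses a quadratic Taylor remainder for the empirical score, which they do not provide. For the rates, we need such a remainder only for the population score, and only at $\bar\theta$:

- **(A5)** $\|\nabla F(\bar\theta+u)-Au\|\le L\|u\|^2$ for all sufficiently small $u$.

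This holds whenever $F$ has bounded third derivatives near $\bar\theta$, for instance for the BT cross-entropy loss with rewards linear in bounded features.

## 4. Theoretical Results

### 4.1. Variance and MSE Reduction Guarantees

Define

$$
s=\nabla\ell(W;\bar\theta),\qquad \widetilde s=\nabla\widetilde\ell(W;\bar\theta),\qquad g(X,Y)=\mathbb E(s\mid X,Y),\qquad g_\eta=\nabla m_\eta(X,Y;\bar\theta).
$$

Let $Y^*$ be a conditionally independent copy of $Y$ given $X$, and put

$$
H=\mathbb E\operatorname{Var}(g\mid X),\qquad K=\mathbb E\operatorname{Var}(g-g_\eta\mid X),\qquad \Delta=\mathbb E\|g(X,Y)-g(X,Y^*)\|^2 .
$$

Both matrices are positive semi-definite. The matrix $H$ is that of Ye et al., and $\Delta$ is the expectation in their lower bound. Finally, let

$$
v=\max\{1,\ \mathbb E\|A^{-1}s\|^2,\ \mathbb E\|A^{-1}\widetilde s\|^2\}.
$$

By (A2), we always have $v\le 9M^2/\lambda_{\min}^2$.

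**Theorem 4.1 (Variance and MSE reductions).** *Assume (A1)–(A4), and define $\Gamma_n$ by*

$$
\operatorname{Var}(\widehat\theta)-\operatorname{Var}(\widetilde\theta)
=\underbrace{\tfrac1nA^{-1}HA^{-1}}_{\text{variance reduction}}
+\underbrace{\Gamma_n}_{\text{nonlinear residual}}
-\underbrace{\tfrac1nA^{-1}KA^{-1}}_{\text{specification error}} .
$$

*(i) The first and last terms satisfy*

$$
\operatorname{tr}\Big(\tfrac1nA^{-1}HA^{-1}\Big)\ge\frac{\Delta}{2n\lambda_{\max}^2},\qquad
\operatorname{tr}\Big(\tfrac1nA^{-1}KA^{-1}\Big)\le\frac{4M^2\|p_\eta-p^*\|_\infty^2}{n\lambda_{\min}^2}.
$$

*(ii) Both estimators have bias $o(n^{-1/2})$, and $\Gamma_n=o(n^{-1})$.*

*(iii) If (A5) also holds, then for $n\ge n_0$,*

$$
\max\big\{\|\mathbb E\widehat\theta-\bar\theta\|,\ \|\mathbb E\widetilde\theta-\bar\theta\|\big\}\le\frac{40(L+M)\,v}{n\lambda_{\min}},\qquad
\|\Gamma_n\|\le\frac{240(L+M)\,v^{3/2}}{n^{3/2}\lambda_{\min}} .
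$$

*The threshold $n_0$ depends on $\Theta$, $F$, $M$ and $L$, but not on $p_\eta$.*

For a fixed model, these are the claimed orders in $n$ and $\|p_\eta-p^*\|_\infty$. The dimension enters the original proof through the unproved substitution $\|\widehat\theta-\bar\theta\|^2=O_p(d/n)$ and its analogue for $\widetilde\theta$. This corresponds to the normalization $v=O(d)$. Under it, and since $\lambda_{\min}\le M$, Theorem 4.1 gives the printed formulas. Both biases are $O(d/(n\lambda_{\min}))$, and

$$
\operatorname{Var}(\widehat\theta)-\operatorname{Var}(\widetilde\theta)=\frac1nA^{-1}HA^{-1}
+O\Big(\frac{d^{3/2}}{n^{3/2}\lambda_{\min}^2}\Big)
+O\Big(\frac{\|p_\eta-p^*\|_\infty^2}{n\lambda_{\min}^2}\Big),
$$

with constants depending only on $L$, $M$ and the bound on $v/d$.

The comparison of mean squared errors (MSE) needs neither (A5) nor the normalization. Taking traces and using (ii),

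$$
\operatorname{MSE}(\widehat\theta)-\operatorname{MSE}(\widetilde\theta)=n^{-1}\operatorname{tr}\{A^{-1}(H-K)A^{-1}\}+o(n^{-1}).
$$

By (i), this is eventually positive if $\Delta>0$ and $\|p_\eta-p^*\|_\infty\to0$.

Parts (ii) and (iii) rest on the following lemma.

**Lemma 4.2 (Linearization).** *Assume (A1)–(A4). Let $f$ be $\ell$ or $\widetilde\ell$, and let $\theta_n$ be the corresponding estimator. Put*

$$
\psi_i=-A^{-1}\nabla f(W_i;\bar\theta),\qquad U=\frac1n\sum_{i=1}^n\psi_i,\qquad R=\theta_n-\bar\theta-U .
$$

*Then $\|R\|_{L^2}=o(n^{-1/2})$. Under (A5), for all large $n$,*

$$
\|R\|_{L^2}\le b_n:=\frac{40(L+M)\,v}{n\lambda_{\min}}.
$$

*Both statements are uniform in $p_\eta$.*

### 4.2. Suboptimality Guarantees

The lemma also yields the expansion behind Theorem 6.3 of Ye et al. Let $J(\theta)$ be the expected reward of the policy induced by $\theta$. Their proof uses the expansion

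$$
J(\bar\theta)-J(\theta)=\tfrac12(\theta-\bar\theta)^\top Q(\theta-\bar\theta)+O(\|\theta-\bar\theta\|^3),\qquad Q=-\nabla^2J(\bar\theta)\succeq0. \tag{1}
$$

It holds on $\Theta$ if $\bar\theta$ maximizes $J$ and $J$ has bounded third derivatives on the convex hull of $\Theta$.

**Corollary 4.3 (Suboptimality gap).** *Under (A1)–(A5) and (1), each $\theta_n\in\{\widehat\theta,\widetilde\theta\}$ satisfies*

$$
J(\bar\theta)-\mathbb EJ(\theta_n)=\tfrac12\operatorname{tr}\{Q\operatorname{Var}(\theta_n)\}+O\big((v/n)^{3/2}\big).
$$

The factor $1/2$ appears in their proof, although not in their statement.

## 5. Conclusion

The VRPO guarantee reduces to two facts. Each estimator is within $O(n^{-1})$ of a sample mean in $L^2$, and the covariances of the two sample means differ by exactly $n^{-1}A^{-1}(H-K)A^{-1}$. Like the original analysis, ours does not cover an auxiliary model fitted on the same observations. We have also made no attempt to optimize $n_0$, which depends on the dimension.

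---

# Supplementary Material

Section S.1 contains the proofs and Section S.2 the counterexamples. The only result we quote is the inequality of Hoeffding (1963): the average of $n$ independent, centered, real variables bounded in absolute value by $a$ exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2a^2)\}$.

## S.1. Proofs

### S.1.1. Proof of Lemma 4.2

Take $\bar\theta=0$, and write $\lambda=\lambda_{\min}$ and $F_n=\mathbb E_nf$. Subtracting $\ell(w;0)$ from $\ell(w;\theta)$ changes neither estimator, so assume $f(w;0)=0$. By (A2), $f$ and $\nabla f$ are $3M$-Lipschitz on $\Theta$, while $F$ and $\nabla F$ are $M$-Lipschitz. Since $\nabla F(0)=0$, the $\psi_i$ are centered. They satisfy $\|\psi_i\|\le3M/\lambda$ and $\mathbb E\|\psi_i\|^2\le v$.

Suppose first that (A5) holds. Choose a closed ball $B\subset\Theta$ about $0$ on which it is valid, with radius $r>0$ such that $8Lr\le\lambda$. For $u\in B$, set

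$$
e_i(u)=\nabla f(W_i;u)-\nabla f(W_i;0)-\nabla F(u),\qquad e=\frac1n\sum_{i=1}^n e_i .
$$

Extend $e_i$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $B$. Then $e_i$ is $4M$-Lipschitz, vanishes at $0$, and has mean zero at every fixed $u$.

**Step 1: Restricting to a likely event.** By (A1), $\gamma=\min\{F(\theta):\theta\in\Theta,\ \|\theta\|\ge r\}$ is positive. Let $N\subset\Theta$ be a $1/n$-net of $\Theta$ with $O(n^d)$ points. Let $G$ be the event that all of

$$
U,\qquad F_n(u)-F(u),\qquad \frac{e(u)-e(u')}{\|u-u'\|}\qquad(u,u'\in N,\ u\ne u')
$$

have norm at most $\min\{r,\gamma/2,\lambda/4\}$. These are $O(n^{2d})$ averages of independent, centered, uniformly bounded variables. Hoeffding's inequality in each coordinate gives $\mathbb P(G^c)=O(n^{2d}\exp(-cn))$, with constants independent of $p_\eta$.

On $G$ we have $U\in B$. Moreover, $F_n(\theta_n)\le F_n(0)=0$, so rounding $\theta_n$ to $N$ gives, for large $n$,

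$$
F(\theta_n)\le(F-F_n)(\theta_n)\le\gamma/2+4M/n<\gamma .
$$

Hence $\|\theta_n\|<r$ and $\nabla F_n(\theta_n)=0$. Rounding both $\theta_n$ and $U$ to $N$ gives

$$
\|e(\theta_n)-e(U)\|\le\frac\lambda4\Big(\|R\|+\frac2n\Big)+\frac{8M}n\le\frac\lambda4\|R\|+\frac{9M}n. \tag{S.1}
$$

**Step 2: Moving the errors from $\theta_n$ to $U$.** Work on $G$. Since $\nabla F_n(0)=-AU$, the equation $\nabla F_n(\theta_n)=0$ reads

$$
-AR=\{\nabla F(\theta_n)-A\theta_n\}+e(\theta_n).
$$

Both $\theta_n$ and $U$ lie in $B$, so

$$
\|\nabla F(\theta_n)-A\theta_n\|\le L\|\theta_n\|^2\le L\|U\|^2+2Lr\|R\|\le L\|U\|^2+\frac\lambda4\|R\|. \tag{S.2}
$$

Combining (S.1) and (S.2) with $\|AR\|\ge\lambda\|R\|$ yields

$$
\frac\lambda2\|R\|\le L\|U\|^2+\|e(U)\|+\frac{9M}n. \tag{S.3}
$$

The estimator no longer appears on the right.

**Step 3: Computing two moments.** The expectations in this step are over the whole sample space. Expanding the fourth power gives

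$$
\mathbb E\|U\|^4\le\frac{\mathbb E\|\psi_1\|^4}{n^3}+\frac{3v^2}{n^2}\le\frac{4v^2}{n^2}\qquad\text{for } n\ge(3M/\lambda)^2. \tag{S.4}
$$

To bound $e(U)$, let $U_i$ be $U$ with the term $\psi_i/n$ deleted. For $i\ne j$, let $U_{ij}$ be $U$ with both $\psi_i/n$ and $\psi_j/n$ deleted. Put $a_i=e_i(U_i)$ and $\delta=4M\sqrt v/n$. Since $e_i$ is $4M$-Lipschitz and $e_i(0)=0$,

$$
\|e_i(U)-a_i\|_{L^2}\le\delta,\qquad \|a_i-e_i(U_{ij})\|_{L^2}\le\delta,\qquad \|a_i\|_{L^2}\le\sqrt n\,\delta .
$$

Both $a_j$ and $e_j(U_{ij})$ integrate to zero over $W_j$, whereas $e_i(U_{ij})$ does not involve $W_j$. The same holds with $i$ and $j$ exchanged. Therefore

$$
\mathbb E\langle a_i,a_j\rangle=\mathbb E\big\langle a_i-e_i(U_{ij}),\ a_j-e_j(U_{ij})\big\rangle\le\delta^2. \tag{S.5}
$$

Adding the diagonal terms gives $\mathbb E\|\sum_ia_i\|^2\le2n^2\delta^2$. Hence

$$
\|e(U)\|_{L^2}\le(1+\sqrt2)\,\delta\le10M\sqrt v/n .
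$$

Now take $L^2$ norms in (S.3) and use $v\ge1$:

$$
\|R\,\mathbb 1_G\|_{L^2}\le\frac{2}{n\lambda}\big(2Lv+10M\sqrt v+9M\big)\le\frac{(4L+38M)\,v}{n\lambda}.
$$

We always have $\|R\|\le\operatorname{diam}\Theta+3M/\lambda$, so the contribution of $G^c$ is exponentially small. This proves $\|R\|_{L^2}\le b_n$ for large $n$.

Without (A5), fix $\varepsilon\in(0,\lambda/4]$ and choose $B$ so that $\|\nabla F(u)-Au\|\le\varepsilon\|u\|$ on it. The final bound in (S.2), and hence (S.3), then holds with $\varepsilon\|U\|$ in place of $L\|U\|^2$. Thus $\|R\|_{L^2}\le(2\varepsilon/\lambda)\sqrt{v/n}+O(n^{-1})$. Since $\varepsilon$ is arbitrary, $\|R\|_{L^2}=o(n^{-1/2})$. ∎

### S.1.2. Proof of Theorem 4.1

**Step 1: Comparing the scores.** Let $h=g-\mathbb E(g\mid X)$ and $h_\eta=g_\eta-\mathbb E(g_\eta\mid X)$, so that $\widetilde s=s-h_\eta$. Because $h_\eta$ is a function of $(X,Y)$ with mean zero given $X$,

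$$
\mathbb E(sh_\eta^\top)=\mathbb E(gh_\eta^\top)=\mathbb E(hh_\eta^\top).
$$

Subtracting $h_\eta$ therefore changes the variances of $s$ and $h$ by the same amount:

$$
\operatorname{Var}(s)-\operatorname{Var}(\widetilde s)=\operatorname{Var}(h)-\operatorname{Var}(h-h_\eta)=H-K. \tag{S.6}
$$

**Step 2: Passing to the estimators.** For either loss, $\theta_n-\bar\theta=U+R$ with $\mathbb EU=0$ and $\|U\|_{L^2}\le\sqrt{v/n}$. By the Cauchy–Schwarz inequality,

$$
\|\mathbb E\theta_n-\bar\theta\|\le\|R\|_{L^2},\qquad
\|\operatorname{Var}(\theta_n)-\operatorname{Var}(U)\|\le2\sqrt{v/n}\,\|R\|_{L^2}+\|R\|_{L^2}^2 .
$$

By (S.6), the two versions of $\operatorname{Var}(U)$ differ by $n^{-1}A^{-1}(H-K)A^{-1}$. Lemma 4.2 now gives (ii). It also gives (iii), because $b_n\le\sqrt{v/n}$ for large $n$, and then $\|\Gamma_n\|\le6\sqrt{v/n}\,b_n$.

**Step 3: Bounding the traces.** Conditional independence of $Y$ and $Y^*$ gives $\operatorname{tr}H=\Delta/2$. Also,

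$$
g-g_\eta=(p^*-p_\eta)\{\nabla\ell(X,Y,1;\bar\theta)-\nabla\ell(X,Y,0;\bar\theta)\},
$$

so $\operatorname{tr}K\le\mathbb E\|g-g_\eta\|^2\le4M^2\|p_\eta-p^*\|_\infty^2$. For any $S\succeq0$, the trace of $A^{-1}SA^{-1}$ lies between $\lambda_{\max}^{-2}\operatorname{tr}S$ and $\lambda_{\min}^{-2}\operatorname{tr}S$. This proves (i). ∎

### S.1.3. Proof of Corollary 4.3

Put $\theta=\theta_n$ in (1) and take expectations. The quadratic term gives $\frac12\operatorname{tr}\{Q\operatorname{Var}(\theta_n)\}+O(b_n^2)$. By (S.4) and the boundedness of $R$,

$$
\mathbb E\|\theta_n-\bar\theta\|^3\le4\,\mathbb E\|U\|^3+4\,\mathbb E\|R\|^3=O\big((v/n)^{3/2}\big)+O(b_n^2).
$$

Since $b_n^2=O(n^{-2})$, the claim follows. ∎

## S.2. Counterexamples to the Printed Statement

**Example 1 (The minimum eigenvalue can vanish).** The printed theorem bounds the minimum eigenvalue of $n^{-1}A^{-1}HA^{-1}$ below by $c\Delta/\lambda_{\max}^2$, with $c$ universal. For $c>0$ this fails even after the missing factor $1/n$ is restored.

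Let $X$ be uniform on $\{1,2\}$, and let the two responses be independent and uniform on $\{0,1,2\}$. Use the BT cross-entropy loss with reward $r_\theta(x,y)=\theta_xy$ and $\Theta=[-1,1]^2$. If $X=1$ or the responses coincide, let $p^*=1/2$. Otherwise let the preferences be deterministic and cyclic: $1\succ0$, $2\succ1$ and $0\succ2$.

At $\theta=0$, the conditional mean of the score has $X$-th coordinate $(\frac12-p^*)(Y^{(2)}-Y^{(1)})$, and its other coordinate is zero. It vanishes when $X=1$. When $X=2$, that coordinate equals $-\frac12$ on four of the nine response pairs, $1$ on two, and $0$ on three. Its mean is zero and $F$ is strictly convex, so $\bar\theta=0$. Conditions (A1)–(A5) hold, and

$$
A=\tfrac16I,\qquad H=\operatorname{diag}(0,\tfrac16),\qquad \Delta=\tfrac13,\qquad A^{-1}HA^{-1}=\operatorname{diag}(0,6).
$$

The minimum eigenvalue is zero although $\Delta>0$. The trace lower bound of Theorem 4.1(i) holds with equality.

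**Example 2 (Smoothness and normalization are needed).** Let $d=1$, let $Z$ be a fair coin independent of $(X,Y)$, and let $p_\eta=1/2$. For $\lambda\in(0,1]$ and $q\in(1,2]$, take

$$
\ell(W;\theta)=\frac{\lambda\theta^2}2+\frac{\theta|\theta|^q}{q+1}-(2Z-1)\theta,\qquad \Theta=[-b,b],\quad\text{where } qb^{q-1}=\lambda/2 .
$$

Then $F'(\theta)=\lambda\theta+|\theta|^q$, and $\lambda/2\le F''\le3\lambda/2$ on $\Theta$. So (A1)–(A4) hold with $M=3$, $\bar\theta=0$, $A=\lambda$ and $v=\lambda^{-2}$.

Put $T=\mathbb E_n(2Z-1)$. Outside an event of exponentially small probability, $|T|\le\lambda b/2$. In that case $\lambda\widehat\theta+|\widehat\theta|^q=T$, and so $|T|\le2\lambda|\widehat\theta|$. Hölder's inequality, with $\mathbb ET^2=1/n$ and $\mathbb ET^4\le3/n^2$, gives $\mathbb E|T|\ge(3n)^{-1/2}$. Taking expectations and using $\mathbb ET=0$, we obtain, up to exponentially small terms,

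$$
-\mathbb E\widehat\theta=\frac{\mathbb E|\widehat\theta|^q}{\lambda}\ge\frac{(\mathbb E|T|)^q}{\lambda(2\lambda)^q}\ge\frac1{\lambda^{1+q}(12n)^{q/2}} .
$$

For $q=3/2$, the bias is at least of order $n^{-3/4}$. Thus (A1)–(A4) do not imply the printed rate $n^{-1}$. Varying $q$ shows that no exponent below $2$ would suffice in (A5).

For $q=2$, condition (A5) holds with $L=1$, and the bias is asymptotically at least $1/(12n\lambda^3)=v/(12n\lambda)$. Letting $\lambda$ decrease with $d$, $L$ and $M$ fixed shows that $v$ cannot in general be replaced by $d$. It also shows that the bias bound of Theorem 4.1(iii) is attained in this family up to a numerical constant.
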